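\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
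\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}

\title{A Direct Proof of the Exponential Lower Bound for\\ Goldstein Stationarity under Set Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Yuan proved that deterministic algorithms need $\exp(\Omega(d))$ local-oracle calls to find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function over a product of well-rounded convex bodies in $\RR^d$. Their proof rests on a communication lower bound for Brouwer fixed points. We give a short proof whose only external tool, apart from the definitions of nonsmooth analysis, is Hoeffding's inequality. The oracle extends a polygonal path by one nearly orthogonal vertex per query and reads its answer from a one-dimensional maximization along the path. One explicit formula then turns the answers into an objective with a global minimizer in the interior of the feasible set. The constants are explicit, and the argument applies to every closed set that is star-shaped with respect to a ball. In particular, the product structure and the outer-radius bound are unnecessary.
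\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}f(\bx),
\end{equation}
with a Lipschitz objective $f:\RR^d\to\RR$ and a closed feasible set $\cX\subseteq\RR^d$. The algorithm knows $\cX$ and learns about $f$ through a local oracle. Its task is to return a feasible point $\bx$ at which the \textit{stationarity measure}
\begin{equation}\label{eq:measure}
S_\delta(\bx):=\dist\biggl(\bzero,\ \conv\bigcup_{\by\in\ball_\delta(\bx)\cap\cX}\bigl(\partial f(\by)+N_\cX(\by)\bigr)\biggr)
\end{equation}
is at most $\epsilon$. Ding and Yuan \cite[Theorem 4.1 and Corollary 4.2]{DYc} showed that deterministic algorithms need $\exp(\Omega(d))$ calls for this task at fixed small accuracies. Their feasible sets are products of convex bodies whose inner radii are bounded below and whose ratios of outer to inner radius are bounded above.

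An example shows what the constraint adds to the difficulty. Without constraints, a resisting oracle can report the value $0$ and the same slope $\mathbf e_1$ at every query \cite{K26,DYu}. On a convex body this fails at once: at a feasible point with the smallest first coordinate, $-\mathbf e_1$ is a normal vector. By Brouwer's theorem, any continuous field of slopes has such a stationary point, so the oracle has to hide it. The proof in \cite{DYc} does this by importing a lower bound for approximate fixed points. It then controls the normal vectors by spherical measure estimates for product cones, and repairs the interpolating function with cutoffs.

The proof given here needs none of these three steps, and has two parts. First, the oracle grows a polygonal path through nearly orthogonal unit vectors and chooses its slopes by the rule \eqref{eq:rule}. A two-case argument shows that the slopes reported near the returned point have a positive projection onto a common direction. Second, the formula \eqref{eq:objective} realizes all responses by one objective. This objective is radial near the boundary of $\cX$, so the only geometric fact required is that normal vectors point away from an inner ball. The result, Theorem~\ref{thm:main}, holds for every closed set that is star-shaped with respect to a ball. It therefore also answers the question in \cite[Section 6]{DYc} of whether the exponential bound extends beyond convex products.

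\subsection{Related work}

For unconstrained problems, randomized algorithms reach Goldstein stationarity \cite{Goldstein} with a number of calls independent of the dimension \cite{Zhang20,Davis22}. Deterministic algorithms need $\Omega(d)$ calls \cite{DNN,TS24}, and Kornowski \cite{K26} and Ding and Yuan \cite{DYu} raised this bound to $(1/\epsilon)^{\Omega(d)}$. Both of the latter papers use a direction that is not too closely aligned with any difference of two queries. The vector $\bv$ in Lemma~\ref{lem:realize} has the same role.

The closest work is \cite{DYc}, and several ingredients come from it. These are the use of fixed-point displacements as slopes, the minimum of penalized affine functions (\cite[Lemma 4.6]{DYc}, adapted there from \cite[Lemma 3.2]{DYu}), and the normal-cone estimate in Proposition~\ref{prop:normal}. A radial term also appears in the $\Omega(\epsilon^{-2})$ bound of \cite[Section 3]{DYc}, following Kornowski and Shamir \cite{KS22}. Everything used from these sources is proved again below.

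Hiding a fixed point at the end of a long path is the method of Hirsch, Papadimitriou, and Vavasis \cite{HPV}. So is the pattern of motion around the path: forward on the path, inward at a small distance, and backward farther out. Rubinstein \cite{Rub16} obtained constant accuracy in the Euclidean norm by embedding the path with an error-correcting code. That construction underlies the communication bound \cite{BR17,GKP} quoted in \cite{DYc}. In infinite dimension, Lin and Sternfeld \cite{LS85} built Lipschitz maps without approximate fixed points on a chain of triangles spanned by the origin and consecutive basis vectors. The simplification here is that one maximization, a truncated form of McShane's extension formula \cite{McShane}, produces the whole pattern of motion. It is needed only at finitely many points and may be discontinuous, so corners and transition layers require no separate treatment.

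\subsection{Organization}

Section~\ref{sec:prelim} fixes the definitions and the oracle model. Section~\ref{sec:main} states and proves the lower bound and transfers it to a fixed-step projection criterion. Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Preliminaries and geometric background}\label{sec:prelim}

\subsection{Notation and stationarity measures}

Norms are Euclidean. The closed and open balls with center $\bx$ and radius $r$ are $\ball_r(\bx)$ and $B(\bx,r)$. The Clarke subdifferential $\partial f(\by)$ is the convex hull of all limits of gradients $\nabla f(\by_k)$ with $\by_k\to\by$ \cite{Clarke}. The Goldstein subdifferential is $\partial_\delta f(\bx):=\conv\bigcup_{\by\in\ball_\delta(\bx)}\partial f(\by)$.

A vector $\bn$ is a regular normal at $\by\in\cX$ if $\ip{\bn}{\bz-\by}\le o(\|\bz-\by\|)$ for $\bz\in\cX$. The cone $N_\cX(\by)$ consists of the limits of regular normals at feasible points tending to $\by$ \cite{RW}. It equals $\{\bzero\}$ at interior points.

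\begin{definition}[Constrained Goldstein stationarity \cite{DYc}]
A point $\bx\in\cX$ is \textit{$(\delta,\epsilon)$-Goldstein stationary} if the measure in \eqref{eq:measure} satisfies $S_\delta(\bx)\le\epsilon$.
\end{definition}

We say that a Lipschitz function $f$ \textit{grows at rate $\kappa$ along $\ba$} on an open ball $U$ if
\[
f(\by+t\ba)\ge f(\by)+\kappa t\qquad\text{whenever } t\ge0\text{ and }\by,\ \by+t\ba\in U.
\]
Finite maxima and minima preserve this property. It gives $\ip{\ba}{\nabla f}\ge\kappa$ at points of differentiability in $U$, and hence $\ip{\ba}{\bxi}\ge\kappa$ for all $\bxi\in\partial f(\by)$ with $\by\in U$.

\subsection{Geometry of constraint sets}

The set $\cX$ is \textit{star-shaped with respect to $\ball_r(\bc)$} if it contains this ball and every segment joining a point of the ball to a point of $\cX$. A convex set has this property for each ball that it contains.

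\begin{proposition}[Normal-cone estimate]\label{prop:normal}
Let $\cX$ be closed and star-shaped with respect to $\ball_r(\bc)$. If $\by\in\cX$, $\bn\in N_\cX(\by)$, and $\|\bx-\by\|\le r$, then $\ip{\bn}{\bx-\bc}\ge0$.
\end{proposition}
\begin{proof}
A nonzero regular normal $\bn$ at $\by$ has a nonpositive inner product with the direction of the feasible segment from $\by$ to $\bc+r\bn/\|\bn\|$. This means $\ip{\bn}{\by-\bc}\ge r\|\bn\|$, an inequality that persists under limits. Replacing $\by$ by $\bx$ lowers its left side by at most $r\|\bn\|$.
\end{proof}

\subsection{Deterministic algorithms and local oracles}

The model is that of \cite{TS24,DYc}. A call at $\bq\in\RR^d$ returns a locally Lipschitz function that coincides with $f$ on an unspecified neighborhood of $\bq$. The behavior of the algorithm is determined by its input and by the germs of these responses at the query points. The input consists of $\cX$, a feasible point $\bc$, the accuracies $\delta,\epsilon$, a Lipschitz bound $L$, and a bound $\Delta$ on the gap $f(\bc)-\inf_\cX f$. The algorithm may query infeasible points, repeat a query, and return a point it has not queried.

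\section{Exponential oracle complexity lower bound}\label{sec:main}

\subsection{Statement of the lower bound}

\begin{theorem}[Set-constrained Goldstein stationarity]\label{thm:main}
Let $\cX\subseteq\RR^d$ be closed and star-shaped with respect to $\ball_r(\bc)$. Let $L,\Delta>0$, let $T\ge0$ be an integer, and assume
\begin{equation}\label{eq:parameters}
T+2\le\exp\Bigl(\frac{d}{20000}\Bigr),\qquad
0<\epsilon<\frac{L}{25},\qquad
0<\delta\le\min\Bigl\{\frac{r}{10^5},\frac{\Delta}{2L}\Bigr\}.
\end{equation}
To each deterministic algorithm there corresponds an $L$-Lipschitz function $f:\RR^d\to\RR$ with
\begin{equation}\label{eq:properties}
f(\bc)=0,\qquad \min_{\RR^d}f=-2L\delta\ge-\Delta,\qquad
\operatorname*{argmin}_{\RR^d}f\cap\operatorname{int}(\cX)\ne\varnothing,
\end{equation}
on which the algorithm does not return a $(\delta,\epsilon)$-Goldstein stationary point within $T$ calls.
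\end{theorem}

\begin{corollary}[Fixed accuracies]\label{cor:fixed}
If $d\ge40000$ and $\delta,\epsilon$ satisfy \eqref{eq:parameters}, the conclusion holds with $T=\lfloor\exp(d/40000)\rfloor$. Thus the worst-case number of calls is $\exp(\Omega(d))$.
\end{corollary}
\begin{proof}
The number $a=\exp(d/40000)$ exceeds $2$, so $T+2\le a+2\le a^2$.
\end{proof}

\begin{remark}[Product domains]\label{rem:recover}
These statements contain Theorem 4.1 and Corollary 4.2 of \cite{DYc}. A product domain considered there is convex and contains a ball $\ball_r(\bc)$ with $r=r_{\mathrm{in}}$. The hypotheses (4.2) of that paper imply
\[
\epsilon\le\frac{L}{1024},\qquad
\delta\le\frac{r\epsilon}{128L}<\frac{r}{10^5},\qquad
\delta\le\frac{\Delta}{2L},\qquad
T+2\le\exp(b_{\mathrm B}d).
\]
Here $b_{\mathrm B}>0$ is an unspecified absolute constant from the existence statement \cite[Lemma 4.3]{DYc}. That statement remains true when $b_{\mathrm B}$ is decreased, and any choice $b_{\mathrm B}\le1/20000$ gives \eqref{eq:parameters}. The properties \eqref{eq:properties} are those asserted in \cite{DYc}. The other hypotheses, including the bound on the radius ratios, are not used.
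\end{remark}

\subsection{Proof of the lower bound}\label{subsec:proof}

Put $\lambda=r/3$. Passing from $f$ to $\by\mapsto f(\bc+\lambda\by)/(\lambda L)$ and from $\cX$ to $(\cX-\bc)/\lambda$ replaces $(\delta,\epsilon)$ by $(\delta/\lambda,\epsilon/L)$. We may therefore assume $\bc=\bzero$, $r=3$, and $L=1$. Set
\[
m:=T+2,\qquad \rho:=\frac1{2000},\qquad\text{so that}\quad \delta\le3\cdot10^{-5}<\frac{\rho}{16}.
\]
A unit vector $\bp$ is called \textit{nearly orthogonal} to $\bz$ if $|\ip{\bp}{\bz}|\le\|\bz\|/50$.

\begin{lemma}[Nearly orthogonal directions]\label{lem:orth}
Given at most $m^2$ vectors in $\RR^d$, some unit vector is nearly orthogonal to all of them.
\end{lemma}
\begin{proof}
Draw $\bp$ uniformly from $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality \cite{Hoeffding} states that
\[
\mathbb P\{|\ip{\bp}{\bz}|>\tau\|\bz\|\}\le2\exp(-\tau^2d/2)\qquad(\bz\in\RR^d,\ \tau>0).
\]
For $\tau=1/50$ the right side is at most $2m^{-4}$ by \eqref{eq:parameters}. The total probability of failure is at most $2m^{-2}<1$.
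\end{proof}

\paragraph{Slopes of the oracle responses.}
Let arbitrary points $\bq_1,\ldots,\bq_m\in\RR^d$ arrive one at a time. Start with $\bP(0)=\bp_0=\bzero$. When $\bq_t$ arrives, choose a unit vector $\bp_t$ nearly orthogonal to $\bq_1,\ldots,\bq_t$ and to $\bp_1,\ldots,\bp_{t-1}$. Extend the path $\bP$ affinely over $[t-1,t]$ with $\bP(t)=\bp_t$. The path is $2$-Lipschitz and stays in the unit ball. Call a parameter $s$ \textit{visible} from $\bq$ if $\|\bq-\bP(s)\|\le1/4$, and define
\begin{equation}\label{eq:rule}
\begin{gathered}
\sigma_t:=\max\Bigl(\{0\}\cup\bigl\{s+\tfrac12-10\|\bq_t-\bP(s)\|\ \big|\ s\in[0,t]\text{ is visible from }\bq_t\bigr\}\Bigr),\\
\bh_t:=\bq_t-\bP(\sigma_t),\qquad \bg_t:=\frac{\bh_t}{\|\bh_t\|}.
\end{gathered}
\end{equation}
The maximum exists because the visible parameters form a compact set. Informally, the descent direction $-\bg_t$ aims at a later point of the path if $\bq_t$ is on the path, at an earlier point if $\bq_t$ is barely within sight of it, and at the origin if nothing is visible.

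The following estimate is used twice. Let $s\in[1/2,m]$ be visible from $\bq$, and let $j=\lfloor s+1/2\rfloor$. Then $\bP(s)$ is a convex combination of $\bp_j$ and a neighboring vertex, with weight at least $1/2$ on $\bp_j$. Consequently,
\begin{equation}\label{eq:visible}
\|\bq\|\le\frac54,\qquad \ip{\bp_j}{\bq}\ge\frac12-\frac1{100}-\frac14=0.24.
\end{equation}

\begin{lemma}[The slopes are well defined]\label{lem:slopes}
For each $t$, one has $\sigma_t<t$ and $\|\bh_t\|\ge1/20$. Replacing $[0,t]$ by $[0,m]$ in \eqref{eq:rule} does not change $\sigma_t$. In particular, $\bq_i=\bq_k$ implies $\bg_i=\bg_k$.
\end{lemma}
\begin{proof}
Suppose that some $s\in[t-1/2,m]$ is visible from $\bq_t$. Then $j\ge t$, so $\bp_j$ is nearly orthogonal to $\bq_t$, contrary to \eqref{eq:visible}. Thus every visible $s\in[0,m]$ satisfies $s+1/2<t$, which proves the assertions about $\sigma_t$. If $\|\bh_t\|<1/20$, then $s=\sigma_t$ is visible from $\bq_t$, and \eqref{eq:rule} gives the contradiction $\sigma_t\ge\sigma_t+\frac12-10\|\bh_t\|>\sigma_t$.
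\end{proof}

From now on, write $\bx:=\bq_m$ and $I:=\{i\mid\|\bq_i-\bx\|\le\rho\}$.

\begin{lemma}[A common direction for nearby slopes]\label{lem:common}
There is a unit vector $\bw$ with $\ip{\bw}{\bg_i}\ge2/25$ for all $i\in I$. If $\|\bx\|\ge3/2$, one can take $\bw=\bx/\|\bx\|$.
\end{lemma}
\begin{proof}
Choose $k\in I$ with the largest $\sigma_k$. If $\sigma_k>0$, let $s$ attain the maximum defining $\sigma_k$ and put $D=\|\bq_k-\bP(s)\|$. Note that $\|\bq_i-\bq_k\|\le2\rho$ for $i\in I$.

\smallskip\noindent\textit{Case 1: $\sigma_k=0$ or $D\le1/5$.} For every $i\in I$ we have $\sigma_k-20\rho\le\sigma_i\le\sigma_k$. This is clear if $\sigma_k=0$. Otherwise $s$ is visible from $\bq_i$, at distance at most $D+2\rho$, and by Lemma~\ref{lem:slopes} it competes in the maximum defining $\sigma_i$. Since $m\in I$ and $\bP$ is $2$-Lipschitz,
\[
\|\bh_i-\bh_m\|\le\rho+40\rho<\frac1{40}\le\frac{\|\bh_m\|}{2}.
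\]
Hence $\ip{\bg_m}{\bh_i}\ge\|\bh_m\|/2\ge\|\bh_i\|/3$, and $\bw=\bg_m$ works.

\smallskip\noindent\textit{Case 2: $\sigma_k>0$ and $D>1/5$.} With $j=\lfloor s+1/2\rfloor$, we have $0<\sigma_k<s-3/2<j-1$. For every $i\in I$, the point $\bP(\sigma_i)$ therefore lies in $\conv\{\bp_0,\ldots,\bp_{j-1}\}$, so $\ip{\bp_j}{\bP(\sigma_i)}\le1/50$. Applying \eqref{eq:visible} to $\bq_k$ gives
\[
\ip{\bp_j}{\bh_i}\ge0.24-2\rho-\frac1{50}>\frac15,\qquad
\|\bh_i\|\le\frac54+2\rho+1<\frac52.
\]
Hence $\bw=\bp_j$ works.

\smallskip
If $\|\bx\|\ge3/2$, no parameter is visible from any $\bq_i$ with $i\in I$. Then Case 1 applies with $\sigma_k=\sigma_m=0$, and $\bw=\bg_m=\bx/\|\bx\|$.
\end{proof}

\begin{lemma}[One objective for all responses]\label{lem:realize}
Suppose $\bq_1=\bzero$. There is a $1$-Lipschitz function $f:\RR^d\to\RR$ with the following properties.
\begin{enumerate}[(i)]
\item Near each $\bq_t$, it agrees with $O_t(\by):=\max\{\ip{\bg_t}{\by-\bq_t},\ \|\by\|-2\}$.
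\item It satisfies $f(\bzero)=0$ and $\min f=-2\delta$, and the minimum is attained in $B(\bzero,3)$.
\item Some unit vector $\bu$ satisfies $\ip{\bu}{\bxi}\ge1/25$ for all $\bxi\in\partial_\delta f(\bx)$. If $\|\bx\|\ge5/2$, one can take $\bu=\bx/\|\bx\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\bw$ from Lemma~\ref{lem:common}. By Lemma~\ref{lem:orth}, there is a unit vector $\bv$ nearly orthogonal to $\bw$, to all $\bg_i$, and to all $\bq_i-\bq_k$ with $i<k$. Choose $\zeta>0$ such that $\zeta\le\|\bq_i-\bq_k\|/20$ whenever $\bq_i\ne\bq_k$. Define
\begin{equation}\label{eq:objective}
\begin{gathered}
\psi(\bz):=\frac{\|\bz\|+2\ip{\bv}{\bz}}{3},\qquad
\phi_i(\by):=\max\{\ip{\bg_i}{\by-\bq_i},\ \psi(\by-\bq_i)-\zeta\},\\
\phi:=\min_{1\le i\le m}\phi_i,\qquad
f(\by):=\max\{\phi(\by),\ \|\by\|-2,\ -2\delta\}.
\end{gathered}
\end{equation}
All these functions are $1$-Lipschitz. Near orthogonality gives $\psi(\bq_k-\bq_i)\ge0.32\|\bq_k-\bq_i\|$, so
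\begin{equation}\label{eq:separation}
\phi_i(\bq_k)\ge\tfrac14\|\bq_k-\bq_i\|\qquad\text{for all }i,k.
\end{equation}
For $\ba=\bg_1+\bv$ and for $\ba=\bw+\bv$, it also gives $\|\ba\|\le3/2$ and $\ip{\bv}{\ba}\ge0.98$. Hence
\begin{equation}\label{eq:growth}
\psi(\bz+t\ba)-\psi(\bz)\ge\frac{2\ip{\bv}{\ba}-\|\ba\|}{3}\,t\ge\frac t7\qquad(\bz\in\RR^d,\ t\ge0).
\end{equation}

\textit{Part (i).} At $\bq_t$, the two terms of $\phi_t$ equal $0$ and $-\zeta$. Every other $\phi_i$ either coincides with $\phi_t$ (if $\bq_i=\bq_t$, by Lemma~\ref{lem:slopes}) or is positive at $\bq_t$ (by \eqref{eq:separation}). By continuity, $\phi(\by)=\ip{\bg_t}{\by-\bq_t}>-2\delta$ near $\bq_t$.

\textit{Part (ii).} Part (i) gives $f(\bzero)=0$. For $\ba=\bg_1+\bv$, we have $\ip{\bg_1}{-\ba}\le-0.98$, and \eqref{eq:growth} gives $\psi(-\ba)\le-1/7$. Thus $\phi(-\ba)\le\phi_1(-\ba)\le-1/7$. Since $\|\ba\|\le3/2$, it follows that $f(-\ba)=-2\delta$.

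\textit{Part (iii).} Work on $U=B(\bx,2\delta)$. Since $\phi(\bx)=0$, we have $|\phi|<2\delta$ on $U$, so the constant term of $f$ is inactive there. For $i\notin I$, \eqref{eq:separation} gives $\phi_i>\rho/4-2\delta>2\delta$ on $U$. Therefore $\phi=\min_{i\in I}\phi_i$ on $U$. For $i\in I$,
\[
\ip{\bg_i}{\bw+\bv}\ge\frac2{25}-\frac1{50}=\frac3{50}.
\]
Together with \eqref{eq:growth}, this shows that $\phi$ grows at rate $3/50$ along $\bw+\bv$ on $U$.

It remains to consider the radial term. If $\|\bx\|<3/2$, it is inactive on $U$. If $\|\bx\|\ge3/2$, then $\bw=\bx/\|\bx\|$. For $\ba\in\{\bw,\bw+\bv\}$ and $\by\in U$, we then have
\[
\ip{\ba}{\by}\ge0.98\|\bx\|-3\delta\ge\|\by\|/2,
\]
so the radial term grows at rate $1/2$ along both vectors on $U$. In either case $f$ grows at rate $3/50$ along $\bw+\bv$ on $U$, and $\bu=(\bw+\bv)/\|\bw+\bv\|$ works because $\|\bw+\bv\|\le3/2$. If $\|\bx\|\ge5/2$, the radial term is the only active one on $U$, so $\bu=\bw$ works as well.
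\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feed $\bq_1=\bzero$ to the rule \eqref{eq:rule}. Then run the algorithm, label its queries $\bq_2,\bq_3,\ldots$, and answer $\bq_t$ with $O_t$. This is possible because $\bg_t$ is determined by $\bq_1,\ldots,\bq_t$. Keep the history up to the moment when the algorithm returns, requests call $T+1$, or enters an endless computation. At most $T+1=m-1$ points have then been listed. Fill the remaining places with the returned point, or with $\bzero$ if there is none.

The function $f$ from Lemma~\ref{lem:realize} satisfies \eqref{eq:properties} by part (ii). By part (i), the algorithm follows the same history when run on $f$. Hence it fails within $T$ calls unless it returns $\bx=\bq_m$ and $\bx\in\cX$. In that case, the vector $\bu$ in part (iii) also satisfies
\begin{equation}\label{eq:normals}
\ip{\bu}{\bn}\ge0\qquad\text{for all }\by\in\ball_{1/2}(\bx)\cap\cX\text{ and }\bn\in N_\cX(\by).
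\end{equation}
Indeed, if $\|\bx\|<5/2$, every such $\by$ is an interior point and $\bn=\bzero$. Otherwise $\bu=\bx/\|\bx\|$, and Proposition~\ref{prop:normal} applies. Every vector of the convex hull in \eqref{eq:measure} thus has inner product at least $1/25$ with $\bu$. This gives $S_\delta(\bx)\ge1/25>\epsilon$.
\end{proof}

\subsection{The fixed-step criterion}

For a closed convex set $\cX$ and a step $\gamma>0$, Liu et al.\ \cite{Liu24} measure stationarity by
\[
M_{\gamma,\delta}(\bx):=\min_{\bxi\in\partial_\delta f(\bx)}\frac{\|\bx-\proj_\cX(\bx-\gamma\bxi)\|}{\gamma}.
\]
The same objective gives the lower bound for this criterion. The next result extends \cite[Corollary 4.7]{DYc}, whose step condition implies $\gamma\epsilon\le r/16$.

\begin{corollary}[Fixed-step criterion]\label{cor:step}
If $\cX$ is convex and $\gamma\epsilon\le r/6$, then Theorem~\ref{thm:main} also holds for the task of returning a feasible point with $M_{\gamma,\delta}(\bx)\le\epsilon$.
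\end{corollary}
\begin{proof}
Repeat the construction and return to the original scale. Then $\ip{\bu}{\bxi}\ge L/25$ on $\partial_\delta f(\bx)$, and \eqref{eq:normals} holds within distance $r/6$ of $\bx$. Suppose that $\bxi\in\partial_\delta f(\bx)$ and $\by=\proj_\cX(\bx-\gamma\bxi)$ satisfy $\|\bx-\by\|\le\gamma\epsilon$. The vector $\bn=(\bx-\by)/\gamma-\bxi$ belongs to $N_\cX(\by)$. Hence $\epsilon\ge\|\bxi+\bn\|\ge\ip{\bu}{\bxi+\bn}\ge L/25$, contrary to \eqref{eq:parameters}.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

The hard objective in Theorem~\ref{thm:main} is convex and radial outside a fixed inner ball. Indeed, in the normalized scale $\phi\le\phi_1$ bounds only its nonradial part from above, and the normal cones enter the proof only through \eqref{eq:normals}, at output points where the radial term alone is active. This explains why neither the shape nor the diameter of the feasible set affects the bound. Here ``radial outside a fixed inner ball'' refers to the neighborhoods of the queried and returned points, which are the only places that the algorithm and the stationarity measure examine.

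The constants have not been optimized. The exponent in \eqref{eq:parameters} is set by the near-orthogonality threshold and does not improve as $\epsilon$ decreases. The argument therefore leaves open whether the unconstrained order $(1/\epsilon)^{\Omega(d)}$ of \cite{K26,DYu} holds on every feasible set considered here.

\begin{thebibliography}{99}

\bibitem{BR17} Babichenko, Y., Rubinstein, A.: Communication complexity of approximate Nash equilibria. In: Proc.\ STOC (2017)

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)

\bibitem{Davis22} Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In: Proc.\ NeurIPS (2022)

\bibitem{DYc} Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)

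\bibitem{DYu} Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)

\bibitem{GKP} Ganor, A., Karthik C.~S., P\'alv\"olgyi, D.: On communication complexity of fixed point computation. ACM Trans.\ Econ.\ Comput.\ \textbf{9}(4) (2021)

\bibitem{Goldstein} Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math.\ Program.\ \textbf{13}, 14--22 (1977)

\bibitem{HPV} Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J.\ Complexity \textbf{5}, 379--416 (1989)

\bibitem{Hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J.\ Amer.\ Statist.\ Assoc.\ \textbf{58}, 13--30 (1963)

\bibitem{DNN} Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Proc.\ COLT (2023)

\bibitem{K26} Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)

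\bibitem{KS22} Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)

\bibitem{LS85} Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc.\ Amer.\ Math.\ Soc.\ \textbf{93}, 633--639 (1985)

\bibitem{Liu24} Liu, Z., Chen, C., Luo, L., Low, B.K.H.: Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In: Proc.\ ICML (2024)

\bibitem{McShane} McShane, E.J.: Extension of range of functions. Bull.\ Amer.\ Math.\ Soc.\ \textbf{40}, 837--842 (1934)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{Rub16} Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: Proc.\ FOCS (2016). arXiv:1606.04550

\bibitem{TS24} Tian, L., So, A.M.-C.: No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. Math.\ Program.\ \textbf{208}, 51--74 (2024)

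\bibitem{Zhang20} Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proc.\ ICML (2020)

\end{thebibliography}
\end{document}
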